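# CONVEX SHADOWS AND THE EXISTENCE OF THE CENTRAL SUBSPACE IN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that existence of the central dimension-reduction subspace is governed by the *shadows*, or orthogonal projections, of the support of the predictor $X\in\mathbb R^p$. If $X$ has a density that is positive on an open set and zero elsewhere, it is enough that the shadow of this set on a single dimension-reduction subspace be convex. Conversely, let $X$ have any law with bounded support, and let $1\le d<p$. If the central subspace exists for all regressions that can be reduced to $d$ linear combinations, then every $d$-dimensional shadow of the closed support is convex. For bounded predictors perturbed by noise uniform on a ball, the two conditions coincide at all noise levels except possibly one. For densities that are positive exactly on an open set, bounded or not, we also give a necessary and sufficient condition that decides the borderline cases.

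*Key words and phrases:* Sufficient dimension reduction, central subspace, conditional independence, convex projections, Hausdorff measure.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a projection $P_SX$ that carries the same information about a response $Y$. Its usual target is the smallest subspace $S$ with this property, the *central subspace*. The target is well defined only if one sufficient subspace is contained in all the others, and this can fail.

The standard guarantee is convexity of the set on which the predictor density is positive (Cook (1996, 1998)). Chiaromonte and Cook ((2002), Proposition 2.2 and Appendix) relaxed convexity to a condition they called linked sections, and left open whether one could go further. In this article we identify the convexity that matters. For regressions that depend on at most $d$ linear combinations, it is convexity of the $d$-dimensional projections of the support. This is sufficient when the density is positive exactly on an open set and that set is projected. It is necessary, for the closed support, whenever the predictor is bounded.

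### 1.1 *A first illustration*

Let $(X_1,X_2)$ be uniform on the U-shaped region obtained by deleting $[-1,1]\times[1,2)$ from the rectangle $(-2,2)\times(0,2)$. Let $X_3$ be uniform on $(0,1)$ and independent of $(X_1,X_2)$. Consider the binary response
$$Y=1\{X_2>1,\ X_1>0\}.$$
When $X_2>1$ we have $|X_1|>1$, so $X_1$ and $X_1+X_3$ have the same sign. Hence $Y$ is a function of $(X_1,X_2)$, and also a function of $(X_1+X_3,X_2)$. The only linear combination shared by the two reductions is $X_2$. It is not sufficient, since $Y$ is a fair coin given any value of $X_2$ above 1. There is no central subspace, although the support is connected and the density is constant on it.

Now let $X$ be uniform on the shell $\{1<|x|<2\}$ in $\mathbb R^3$. This set is not convex either, but the central subspace exists for every response. The difference appears in two-dimensional plots of the predictors. Every orthogonal projection of the shell on a plane is a full disc, whereas one projection of the first set has a notch. We will see that, for a bounded predictor, a notch in a projection of the closed support on a proper subspace always leads to a regression with no central subspace.

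### 1.2 *What lies ahead*

Section 2 fixes terminology and reviews earlier existence conditions. Section 3 contains the results: a sufficient condition involving one shadow, a converse for arbitrary bounded predictors, two settings in which these combine into an equivalence, and an exact criterion for densities positive on an open set. The examples in Section 4 show that the conditions for different $d$ are distinct and that the restrictions in our statements are needed. Section 5 is a brief discussion. All proofs are in the Appendix.

## 2. Dimension reduction subspaces and shadows

Throughout, $p\ge2$ and $1\le d\le p-1$. The law of $X$ is $\mu$ and its closed support is $K$. A *response* is any real random variable jointly distributed with $X$. We write $P_S$ for the orthogonal projection on a subspace $S$, and $u^\perp$ for the hyperplane orthogonal to a vector $u\neq0$.

A subspace $S$ is a *dimension-reduction subspace* (DRS) if $Y\perp\!\!\!\perp X\mid P_SX$ (Li (1991), Cook (1994)). When the intersection of all DRS's is a DRS, it is the *central subspace* $S_{Y|X}$.

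We say that $X$ is *$d$-regular* if $S_{Y|X}$ exists for every response that has a DRS of dimension at most $d$. A regression whose only DRS is $\mathbb R^p$ has a central subspace. Thus $(p-1)$-regularity means that the central subspace exists for all responses.

The *shadow* of a set $A$ on $S$ is $P_SA$. It is a *$d$-shadow* if $\dim(S)=d$. Since projection commutes with taking convex hulls, all $d$-shadows of $A$ are convex if and only if every affine subspace of dimension $p-d$ that meets the convex hull of $A$ also meets $A$.

Let $\Omega\subseteq\mathbb R^p$ be open. We say that $X$ *fills* $\Omega$ if every Borel subset of $\Omega$ with probability zero has Lebesgue measure zero. We say that $X$ is *spread over* $\Omega$ if it has a density that is positive almost everywhere on $\Omega$ and zero elsewhere. Every predictor with a continuous or lower semicontinuous density is spread over an open set. Filling is a weaker requirement, which allows a singular component as well as mass outside $\Omega$.

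### 2.1 *Earlier conditions for existence*

Cook ((1998), Proposition 6.4) proved existence for densities that are positive exactly on a convex set. The linked sections of Chiaromonte and Cook (2002) and the matching sets of Yin *et al.* (2008) replace convexity by a chain condition. Given two subspaces, points of the support with the same projection on their intersection must be connected by finitely many moves, each of which preserves one of the two projections. Imposed on all pairs of subspaces, such a condition addresses all responses at once, however few linear combinations the regression at hand requires.

A parallel literature concerns the intersection property of conditional independence for a fixed splitting of the coordinates. Dawid (1980) gave a measure-theoretic characterization. Peters (2015) gave a criterion for continuous densities, in terms of chains of connected components of sections of the support. His is the closest earlier result to our Proposition 3.5.

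Our sufficiency proofs use the chaining idea of these authors. What we add on this side is that only pairs consisting of a small subspace and a hyperplane need to be examined, and that one convex shadow provides all the chains. On the other side, we know of no earlier theorem that derives a convexity property of the support from existence of central subspaces.

A preprint of Portier and Delyon ((2011), Corollary 2.3) asserts existence whenever $X$ has a density whose support has a boundary of measure zero. The first example in Subsection 1.1 shows that this condition is not enough. Their smoothing argument works on each ball inside the support, and we use a similar local step, but the functions obtained on different balls need not agree.

### 2.2 *Why the closed support is not enough*

As printed, Proposition 2.2 of Chiaromonte and Cook (2002) assumes only that $K$ contains an open convex set of probability one. It must be read with a positivity assumption added. Take a Borel set $A\subset(0,1)$ such that both $A$ and $A^c=(0,1)\setminus A$ have positive measure in every subinterval (Rudin (1983)). Let $X$ be uniform on $(A\times A)\cup(A^c\times A^c)$. Then $K=[0,1]^2$, yet the non-constant response
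$$Y=1_A(X_1)=1_A(X_2)$$
has both coordinate axes as DRS's. This is why our sufficient conditions refer to an open set that $X$ fills.

## 3. Existence of the central subspace

### 3.1 *Using one shadow to establish existence*

The first result moves the convexity requirement from the predictor to the reduced predictor.

**PROPOSITION 3.1.** *Suppose that $X$ fills an open set $\Omega$, and let $S$ be a DRS for the regression of $Y$ on $X$. If $P_S\Omega$ is convex, and $P_SX$ has a density on $S$ that vanishes outside $P_S\Omega$, then $S_{Y|X}$ exists.*

*In particular, if $X$ is spread over an open set all of whose $d$-shadows are convex, then $X$ is $d$-regular.*

No smoothness or moment condition is placed on $Y\mid X$. Taking $S=\mathbb R^p$ gives the classical theorem. For a proper subspace $S$, the set $\Omega$ may have holes or several components, and $X$ itself need not have a density. If $X$ is spread over $\Omega$, the requirement on the density of $P_SX$ holds automatically.

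For instance, the shell in Subsection 1.1 has convex 2-shadows, so that predictor is 2-regular. The U-shaped prism is connected, so its 1-shadows are intervals. That predictor is 1-regular, though not 2-regular.

### 3.2 *Using a shadow to rule out existence*

The main result is the converse. It does not assume that $X$ has a density. We write $\mathcal H^d$ for $d$-dimensional Hausdorff measure.

**PROPOSITION 3.2.** *Let $X$ have any law on $\mathbb R^p$ other than a point mass, and suppose that $X$ is $d$-regular. Then:*

(a) *$\mu(A)=0$ for every Borel set $A$ with $\mathcal H^d(A)=0$;*

(b) *if $K$ is bounded, every $d$-shadow of $K$ is convex.*

The proof uses only binary responses that are functions of $X$. Part (a) is also the first step towards (b). A notch in a shadow produces a counterexample when the masses on its two sides overlap after projection to $d-1$ dimensions. For a singular law this overlap is not automatic, but by (a) the law is diffuse enough for it to occur after a small change of the projection.

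As an instance, suppose that $X$ is bounded and that some proper subset of its coordinates has a non-convex joint support. Then some binary response has no central subspace, whatever the distribution of the other coordinates.

When the reduced predictor has a density, no change of projection is needed. This gives a converse to Proposition 3.1 for one subspace at a time.

**PROPOSITION 3.3.** *Let $K$ be bounded and let $S$ be a proper subspace of $\mathbb R^p$. If $P_SX$ has a density on $S$ and $P_SK$ is not convex, there is a binary response that has $S$ as a DRS and has no central subspace.*

### 3.3 *Two equivalences*

For $X$ spread over a bounded open set $\Omega$, we now have
$$\text{all } d\text{-shadows of }\Omega\text{ convex}\ \Longrightarrow\ X\text{ is }d\text{-regular}\ \Longrightarrow\ \text{all } d\text{-shadows of }\overline\Omega\text{ convex}.\tag{3.1}$$
The two geometric conditions differ only by a closure. The next proposition shows that the difference rarely matters. Let $\mathbb B$ be the open unit ball of $\mathbb R^p$.

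**PROPOSITION 3.4.** (a) *Let $X$ have any law with bounded support $K$, and let $U$ be uniform on $\mathbb B$ and independent of $X$. Put*
$$\varepsilon_d=\inf\{\varepsilon>0:\ \text{all } d\text{-shadows of }K+\varepsilon\overline{\mathbb B}\text{ are convex}\}\in[0,\infty].$$
*Then $X+\varepsilon U$ is $d$-regular for $\varepsilon>\varepsilon_d$, and is not $d$-regular for $0<\varepsilon<\varepsilon_d$. It is $d$-regular for every $\varepsilon>0$ if and only if all $d$-shadows of $K$ are convex.*

(b) *Let $\psi:\mathbb R^p\to\mathbb R$ be continuous, and suppose that $\Omega_a=\{\psi<a\}$ is non-empty and bounded for all $a$ in an open interval $J$. For all but countably many $a\in J$, a predictor spread over $\Omega_a$ is $d$-regular if and only if all $d$-shadows of $\Omega_a$ are convex.*

Part (b) covers trimming, in which a continuous density that vanishes at infinity is restricted to the region where it exceeds a positive cut-off.

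### 3.4 *Refinements: bridged gaps and an exact criterion*

We now decide the cases left between the two ends of (3.1), and allow $\Omega$ to be unbounded.

Fix an open set $\Omega$, a subspace $S$ and a vector $u\notin S^\perp$, and put $w=P_Su$. Call two points of $P_S\Omega$ *joined* if they can be written as $P_Sx$ and $P_S(x+su)$, where $s\in\mathbb R$ and both $x$ and $x+su$ lie in $\Omega$. The segment between $x$ and $x+su$ may leave $\Omega$. Finite chains of joined points divide $P_S\Omega$ into *classes*, each contained in a line parallel to $w$. We call such a line *$u$-bridged* if it contains at most one class.

Since $\Omega$ is open, each point of $P_S\Omega$ is joined to all nearby points of its line. Classes are therefore open in their lines, and each interval of a line within $P_S\Omega$ lies in a single class. In particular,
$$P_S\Omega\text{ convex}\ \Longrightarrow\ \text{every line in } S\text{ parallel to } w\text{ is } u\text{-bridged}.\tag{3.2}$$
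The lines are indexed by the points of $T=S\cap w^\perp=S\cap u^\perp$, and "almost every line" refers to Lebesgue measure on $T$. When $\dim(S)=1$ it means the line $S$ itself.

**PROPOSITION 3.5.** *Let $X$ be spread over an open set $\Omega$, bounded or not. Then $X$ is $d$-regular if and only if, for every subspace $S$ with $1\le\dim(S)\le d$ and every $u\notin S^\perp$, almost every line in $S$ parallel to $P_Su$ is $u$-bridged.*

With $d=p-1$, this characterizes the open sets on which the central subspace exists for all responses.

## 4. Some examples

### 4.1 *The conditions for different dimensions are distinct*

Let $d\le p-2$ and $0<\varepsilon<1/2$. Let $X$ be uniform on the open set
$$\Omega=\{x\in(0,1)^p:\ \text{at most } d\text{ coordinates of } x\text{ lie in }[\varepsilon,1-\varepsilon]\},$$
whose volume tends to zero with $\varepsilon$.

This set has the same $d$-shadows as the open cube. To see this, let $\dim(S)=d$ and $x\in(0,1)^p$, and choose $0<\eta<\varepsilon$ with $x\in[\eta,1-\eta]^p$. A vertex of the polytope $(x+S^\perp)\cap[\eta,1-\eta]^p$ has at least $p-d$ coordinates in $\{\eta,1-\eta\}$. It therefore lies in $\Omega$, and its projection is $P_Sx$. By Proposition 3.1, $X$ is $d$-regular.

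The shadow of $\overline\Omega$ on the first $d+1$ coordinates contains $(0,\dots,0)$ and $(1,\dots,1)$ but not their midpoint. By Proposition 3.2, $X$ is not $(d+1)$-regular. Consequently, no condition on $X$ that guarantees existence for all responses can apply to this predictor, although every regression on it with at most $d$ indices has a central subspace.

### 4.2 *Borderline and unbounded supports*

Take $p=2$ and $d=1$. If $X$ is spread over $(-1,0)^2\cup(0,1)^2$, all 1-shadows of the closed support are intervals. But $Y=1\{X_1>0\}=1\{X_2>0\}$ has no central subspace. So the second implication in (3.1) cannot be reversed.

Next let $X$ be spread over the two open unit discs centered at $(\pm1,0)$. The only non-convex 1-shadow is the one on the horizontal axis. For every non-vertical $u$, the line through the origin with direction $u$ meets both discs. By Proposition 3.5, $X$ is 1-regular. So the first implication cannot be reversed either.

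The same argument shows that a predictor spread over $\{|x_1|>1\}$ is 1-regular, although its closed support has a non-convex shadow. Boundedness therefore cannot be omitted from Proposition 3.2(b) or Proposition 3.3.

### 4.3 *A regular predictor with a singular component*

Let $\zeta(s)=(s,s^2,\dots,s^p)'$ and $V=\sum_{j=1}^d\zeta(U_j)$, with $U_1,\dots,U_d$ independent and uniform on $(0,1)$. The range of $V$ is a Lipschitz image of a $d$-dimensional cube, so it has finite $\mathcal H^d$ measure.

If $L$ is a $d\times p$ matrix of rank $d$, the derivatives $L\dot\zeta(s)$ span $\mathbb R^d$. The Jacobian $\det(L\dot\zeta(s_1),\dots,L\dot\zeta(s_d))$ is then a non-zero polynomial, and so $LV$ has a density.

Let $\mu$ be the equal mixture of the law of $V$ and the uniform law on an open ball containing the range of $V$. Proposition 3.1 shows that $X$ is $d$-regular. Thus in Proposition 3.2(a) one cannot replace $\mathcal H^d(A)=0$ by $\mathcal H^d(A)<\infty$.

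## 5. Discussion

Dimension reduction is most useful when one or two linear combinations suffice. For such regressions, and for a predictor spread over an open set, existence of the central subspace can be guaranteed by a property of two-dimensional predictor plots, namely that each has convex population support. For bounded predictors with $p\ge3$ this property is also necessary, up to the closure in (3.1), if the guarantee is to cover all such regressions.

The results apply as well to the central mean subspace of Cook and Li (2002), for integrable responses. A subspace is sufficient for the conditional mean exactly when it is a DRS for the response $E(Y\mid X)$. Also, our counterexamples are binary, and for a binary response the two notions coincide.

Proposition 3.2(b) covers every bounded law, but our sufficient conditions require $X$ to fill some open set. We have not characterized regularity geometrically for laws that fill none. Subsection 2.2 shows that such a characterization could not depend on the closed support alone.

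## Appendix

### *Preliminaries*

For rational $q$, let $m_q(x)$ be a Borel version of $\Pr(Y\le q\mid X=x)$. By the definition of conditional independence and a monotone class argument, $S$ is a DRS if and only if each $m_q$ equals a bounded Borel function of $P_Sx$, $\mu$-almost everywhere.

Three consequences will be used repeatedly. A subspace containing a DRS is a DRS. If $S_{Y|X}$ exists, the intersection of two DRS's contains it and is therefore a DRS. If $Y=1_A(X)$, then $S$ is a DRS exactly when $Y$ is almost surely a Borel function of $P_SX$.

We write $\mathrm{row}(L)$ for the row space of a matrix $L$, $\|L\|$ for its operator norm, and $B(x,r)$ for the open ball with center $x$ and radius $r$.

**LEMMA A.1.** *Let $S_0$ be a DRS. Suppose that $S\cap u^\perp$ is a DRS whenever $S\subseteq S_0$ and $u^\perp$ are DRS's and $u\notin S^\perp$. Then $S_{Y|X}$ exists.*

PROOF. Let $S$ have the smallest dimension among the DRS's contained in $S_0$. Let $S_1$ be any DRS and $u$ a non-zero vector in $S_1^\perp$. Then $u^\perp\supseteq S_1$ is a DRS. If $u\notin S^\perp$, the DRS $S\cap u^\perp$ would have smaller dimension than $S$. Hence $S_1^\perp\subseteq S^\perp$, that is, $S\subseteq S_1$. So $S$ is the central subspace. ∎

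### *Results on sufficiency*

**LEMMA A.2.** *Suppose that $X$ fills an open set $\Omega$, that $S$ and $u^\perp$ are DRS's with $u\notin S^\perp$, and that $P_SX$ has a density vanishing outside $P_S\Omega$. If almost every line in $S$ parallel to $P_Su$ is $u$-bridged, then $S\cap u^\perp$ is a DRS.*

PROOF. Put $w=P_Su$, $T=S\cap u^\perp$ and $G=P_S\Omega$. For $t\in T$ and $D\subseteq S$, write $D_t=\{r\in\mathbb R:t+rw\in D\}$. Fix $q$. There are bounded Borel functions $g$ and $h$ with
$$m_q(x)=g(P_Sx)=h(P_{u^\perp}x)$$
for $\mu$-almost every $x$. Since $X$ fills $\Omega$, this also holds for Lebesgue-almost every $x\in\Omega$. Put $g_t(r)=g(t+rw)$.

Call a pair $(B,s)$ *admissible* if $B$ is an open ball with rational center and radius, $s$ is rational, and both $B$ and $B+su$ lie in $\Omega$. For such a pair, $g(P_Sx+sw)=g(P_Sx)$ for almost every $x\in B$, because $P_{u^\perp}(x+su)=P_{u^\perp}x$. By Fubini's theorem, $g(y+sw)=g(y)$ for almost every $y\in P_SB$. There are countably many admissible pairs. So, by Fubini's theorem again, for almost every $t\in T$ we have
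$$g_t(r+s)=g_t(r)\quad\text{for almost every }r\in(P_SB)_t,\ \text{for all admissible }(B,s).\tag{A.1}$$
Fix such a $t$ for which the line $t+\mathbb Rw$ is also $u$-bridged.

We first show that $g_t$ is locally constant on $G_t$, up to a null set. Let $r_0\in G_t$. Choose $x\in\Omega$ with $P_Sx=t+r_0w$, and a rational ball $B\ni x$ whose closure lies in $\Omega$. For some $s_1>0$, the pair $(B,s)$ is admissible for every rational $s$ with $|s|<s_1$. Let $\tilde g$ be the convolution of $g_t$ with a continuous probability density supported close enough to 0. Since $(P_SB)_t$ is a neighborhood of $r_0$, (A.1) gives $\tilde g(r_0+s)=\tilde g(r_0)$ for all these $s$. By continuity, $\tilde g$ is constant on $(r_0-s_1,r_0+s_1)$. Shrinking the support of the kernel shows that $g_t$ is almost everywhere constant on this interval. Hence $g_t=b$ almost everywhere on $G_t$, for a locally constant function $b$.

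Next suppose that $t+r_0w$ and $t+(r_0+s_0)w$ are joined, through points $x$ and $x+s_0u$ of $\Omega$. Choose a rational ball $B\ni x$ such that the closures of $B$ and $B+s_0u$ lie in $\Omega$. Then $(B,s)$ is admissible for all rational $s$ near $s_0$. By (A.1) and the continuity of $b$, we get $b(r_0+s)=b(r_0)$ for these $s$, and so $b(r_0+s_0)=b(r_0)$. Thus $b$ is constant on classes. As the line is bridged, $b$ is constant on $G_t$.

Define a bounded Borel function on $T$ by
$$g^*(t)=\int_{G_t}g_t(r)e^{-r^2}\,dr\Big/\int_{G_t}e^{-r^2}\,dr,$$
with $g^*(t)=0$ when $G_t$ is empty. We have shown that $g(y)=g^*(P_Ty)$ for almost every $y\in G$. Since $P_SX$ has a density that vanishes outside $G$, it follows that $m_q(X)=g^*(P_TX)$ almost surely. This holds for every rational $q$, so $T$ is a DRS. ∎

PROOF OF PROPOSITION 3.1. Let $S'$ be a non-zero subspace of $S$. Then $P_{S'}\Omega=P_{S'}P_S\Omega$ is convex, and $P_{S'}X$ has a density vanishing outside $P_{S'}\Omega$. By (3.2) and Lemma A.2, the hypothesis of Lemma A.1 holds with $S_0=S$. This proves the first statement.

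For the second, enlarge a DRS of dimension at most $d$ to one of dimension $d$, and apply the first. ∎

PROOF OF PROPOSITION 3.5. Sufficiency follows from Lemmas A.1 and A.2, with $S_0$ any DRS of dimension at most $d$.

For necessity, let $X$ be $d$-regular. Fix $S$ and $u$ as in the statement, and put $w=P_Su$, $G=P_S\Omega$ and $T=S\cap u^\perp$. Let $D\subseteq G$ be an open ball of $S$, and let $H$ be the union of the classes that meet $D$. The set $H$ is open in $S$, since it is the union of the open sets
$$H_0=D,\qquad H_{n+1}=P_S\big[\Omega\cap\big((\Omega\cap P_S^{-1}H_n)+\mathbb Ru\big)\big].$$

Consider $Y=1_H(P_SX)$, which has $S$ as a DRS. Because $H$ is a union of classes, the open set $W=\Omega\cap P_S^{-1}H$ satisfies $\Omega\cap(W+\mathbb Ru)=W$. Hence $Y=1_{W+\mathbb Ru}(X)$ almost surely, and $u^\perp$ is a DRS too. By regularity, $T$ is a DRS.

The density of $P_SX$ is positive almost everywhere on $G$. So $1_H(y)$ is a function of $P_Ty$ for almost every $y\in G$. Therefore, for almost every line $\ell$ parallel to $w$, one of $\ell\cap H$ and $(\ell\cap G)\setminus H$ has length zero. Both sets are unions of classes and so are open in $\ell$. One of them is thus empty.

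Apply this to countably many balls $D$ that cover $G$, and discard the corresponding null sets of lines. A remaining line $\ell$ that meets $G$ meets one of these balls $D$. Every class in $\ell$ then meets $\ell\cap D$. But $\ell\cap D$ is an interval and lies in one class. Hence $\ell$ is $u$-bridged. ∎

### *Results on necessity*

The covering estimate in the next proof is the one behind almost sure injectivity of random projections; see Barański *et al.* (2020).

PROOF OF PROPOSITION 3.2(a). Suppose that $\mathcal H^d(A)=0$ and $\mu(A)>0$. By inner regularity we may take $A$ compact. We may also assume $\mu(A)<1$. Indeed, if $\mu(A)=1$, we intersect $A$ with a closed half-space whose probability is strictly between 0 and 1. Put $Y=1_A(X)$.

Let $L$ be a $d\times p$ matrix of independent standard normal entries. Fix $x\notin A$, at distance $\Delta>0$ from $A$. Given $\varepsilon>0$, cover $A$ by balls $B(a_i,r_i)$ with $a_i\in A$ and $\sum_ir_i^d<\varepsilon$. If $\|L\|\le R$ and $Lx\in LA$, then $|L(x-a_i)|\le Rr_i$ for some $i$. The density of $L(x-a_i)$ is at most $(2\pi\Delta^2)^{-d/2}$. Hence
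$$\Pr(\|L\|\le R,\ Lx\in LA)\le C_d(R/\Delta)^d\varepsilon,$$
where $C_d$ depends only on $d$. Letting $\varepsilon\to0$ and then $R\to\infty$ gives $\Pr(Lx\in LA)=0$.

The set $\{(x,L):Lx\in LA\}$ is closed, so Fubini's theorem applies. For almost every fixed $L$ we get $\mu\{x\notin A:Lx\in LA\}=0$, which means that $Y=1_{LA}(LX)$ almost surely. Thus $\mathrm{row}(L)$ is a DRS for almost every $L$.

By regularity, $S_{Y|X}$ exists and lies in almost every $\mathrm{row}(L)$. Since $d<p$, a fixed non-zero vector belongs to $\mathrm{row}(L)$ with probability zero. So $S_{Y|X}=\{0\}$, and $Y$ is almost surely constant. This contradicts $0<\mu(A)<1$. ∎

We now extend the construction of Subsection 1.1. Let $K$ be compact and $\dim(S)=d$. Suppose that $x_0,x_1\in K$, and that some point $z$ on the segment from $P_Sx_0$ to $P_Sx_1$ is not in $P_SK$. Let $w$ be the unit vector in the direction of $P_S(x_1-x_0)$, and put $c=w'z$, so that $w'x_0<c<w'x_1$. Put $k=d-1$. Let $L_0$ be a $k\times p$ matrix whose rows form an orthonormal basis of $S\cap w^\perp$, and put
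$$t_0=L_0z=L_0x_0=L_0x_1.$$
When $k=0$, a $k\times p$ matrix is understood as the map to $\mathbb R^0=\{0\}$, with row space $\{0\}$.

**LEMMA A.3.** *In this setting there are $\delta,\eta>0$ with the following properties. For a $k\times p$ matrix $L$ with $\|L-L_0\|<\eta$, define*
$$C_0(L)=\{x:|Lx-t_0|<2\delta,\ w'x<c\},\qquad C_1(L)=\{x:|Lx-t_0|<2\delta,\ w'x>c\},$$
*and $Y_L=1_{C_1(L)}(X)$. Then:*

(i) *$C_i(L)$ contains every $x\in K$ with $|P_S(x-x_i)|<\delta$, for $i=0,1$;*

(ii) *$\mathrm{row}(L)+\mathrm{Span}(w)$ is a DRS for $Y_L$, of dimension at most $d$;*

(iii) *if $Y_L$ has a central subspace, the images under $L$ of the restrictions of $\mu$ to $C_0(L)$ and to $C_1(L)$ are mutually singular.*

PROOF. The continuous function $\max(|L_0x-t_0|,|w'x-c|)$ vanishes only when $P_Sx=z$. So for some $\delta>0$,
$$\max(|L_0x-t_0|,\ |w'x-c|)\ge4\delta\quad\text{for all }x\in K.\tag{A.2}$$
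In particular, $|w'x_i-c|\ge4\delta$. Choose $\eta>0$ with $\eta|x|<\delta$ for all $x\in K$. Then (i) follows from the triangle inequality, and (ii) from the definition of $Y_L$.

For (iii), let $|v-w|<\eta$. If $x\in K$ and $|Lx-t_0|<2\delta$, then $|L_0x-t_0|<3\delta$. By (A.2), $|w'x-c|\ge4\delta$, and so $v'x-c$ has the same sign as $w'x-c$. Hence
$$Y_L=1\{|LX-t_0|<2\delta,\ v'X>c\}\quad\text{almost surely},$$
and $\mathrm{row}(L)+\mathrm{Span}(v)$ is a DRS for every such $v$.

The codimension of $\mathrm{row}(L)$ is at least $p-k\ge2$. We can therefore choose two such vectors $v$ that are linearly independent modulo $\mathrm{row}(L)$. The two corresponding DRS's intersect in $\mathrm{row}(L)$. If the central subspace exists, $\mathrm{row}(L)$ is thus a DRS, and $Y_L=1_F(LX)$ almost surely for some Borel set $F\subseteq\mathbb R^k$. The image of the restriction of $\mu$ to $C_1(L)$ is carried by $F$. The image of its restriction to $C_0(L)$ is carried by the complement of $F$. ∎

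It remains to find an $L$ for which the two images overlap. We use the $L^2$ method of the Marstrand projection theorem, in the two-measure form of Mattila and Orponen (2016). We need a version restricted to matrices near $L_0$, so we give the argument in full.

PROOF OF PROPOSITION 3.2(b). Suppose that some $d$-shadow $P_SK$ is not convex. Choose $x_0,x_1,z$ as above and $\delta,\eta$ as in Lemma A.3. By regularity and (ii), the mutual singularity in (iii) holds for every $L$ with $\|L-L_0\|<\eta$. If $d=1$ this is already impossible, since by (i) both images are non-zero measures on a single point. So let $k=d-1\ge1$.

*Step 1: finite potentials.* We use the following density theorem (Mattila (1995), Theorem 6.9). If $\theta>0$ and $\limsup_{r\downarrow0}(2r)^{-d}\mu(B(x,r))\ge\theta$ for all $x\in A$, then $\mu(A)\ge\theta\,\mathcal H^d(A)$.

It implies that the Borel set on which this upper limit is infinite has $\mathcal H^d$ measure zero. By part (a), that set has probability zero. So for $\mu$-almost every $x$ there is a finite $M(x)$ with $\mu(B(x,r))\le M(x)r^d$ for all $r>0$. For such $x$, since $d\ge2$,
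$$\int|x-y|^{-k}\,d\mu(y)=k\int_0^\infty r^{-d}\mu(B(x,r))\,dr\le k\int_0^\infty\min\{M(x),r^{-d}\}\,dr<\infty.\tag{A.3}$$

*Step 2: a random projection.* Choose $\sigma>0$ with $\sigma\sqrt k<\eta$. Let $l_1',\dots,l_k'$ be the rows of $L_0$. Let $L$ have rows $(l_j+\sigma U_j)'$, where the $U_j$ are independent and uniform on $\mathbb B$. Then $\|L-L_0\|<\eta$ always.

Let $\kappa$ be the density of one coordinate of $U_1$. It is bounded and continuous on $\mathbb R$, and positive on $(-1,1)$. For $e\ne0$, the vector $Le$ has the continuous density
$$f_e(t)=\prod_{j=1}^k\frac1{\sigma|e|}\,\kappa\Big(\frac{t_j-l_j'e}{\sigma|e|}\Big).$$
Let $\phi_\tau$ be the $N(0,\tau I_k)$ density, and let $E$ denote expectation over $L$. There is a constant $C$, not depending on $e$ or $\tau$, such that
$$E\phi_\tau(Le)\le C|e|^{-k},\qquad\lim_{\tau\downarrow0}E\phi_\tau(Le)=f_e(0).\tag{A.4}$$
Moreover, $f_e(0)>0$ whenever $|L_0e|<\sigma|e|$.

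Since $L_0(x_0-x_1)=0$ and $x_0\ne x_1$, there is $r\in(0,\delta)$ such that $|L_0(x-y)|<\sigma|x-y|$ for all $x\in B(x_0,r)$ and $y\in B(x_1,r)$. Both balls have positive probability. By (A.3) we can choose Borel sets $A_i\subseteq K\cap B(x_i,r)$ of positive probability on which the left side of (A.3) is bounded.

Let $\mu_i$ be the restriction of $\mu$ to $A_i$, and $\nu_i$ its image under $L$. By (i) and (iii) of Lemma A.3, $\nu_0$ and $\nu_1$ are mutually singular for every value of $L$.

*Step 3: overlap.* Write $\hat\nu_i$ for the characteristic function of $\nu_i$. For $i,j\in\{0,1\}$, Fourier inversion of $\phi_\tau$ gives
$$I_{ij}(\tau):=\iint\phi_\tau(L(x-y))\,d\mu_i(x)\,d\mu_j(y)=(2\pi)^{-k}\int\hat\nu_i(\xi)\overline{\hat\nu_j(\xi)}\,e^{-\tau|\xi|^2/2}\,d\xi.$$
By (A.4) and the choice of $A_i$, the expectation $EI_{ii}(\tau)$ is bounded in $\tau$. Monotone convergence yields
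$$E\int|\hat\nu_i(\xi)|^2\,d\xi<\infty,\qquad i=0,1.\tag{A.5}$$
So for almost every $L$, both $\nu_i$ have square integrable densities. The product of these densities vanishes almost everywhere, by mutual singularity. Plancherel's identity then gives $\int\hat\nu_0\overline{\hat\nu_1}\,d\xi=0$.

By (A.5) and the Cauchy–Schwarz inequality, $E\int|\hat\nu_0||\hat\nu_1|\,d\xi<\infty$. Dominated convergence therefore shows that $EI_{01}(\tau)\to0$ as $\tau\downarrow0$. On the other hand, (A.4) and Fatou's lemma give
$$\liminf_{\tau\downarrow0}EI_{01}(\tau)\ge\iint f_{x-y}(0)\,d\mu_0(x)\,d\mu_1(y)>0.$$
This contradiction completes the proof. ∎

PROOF OF PROPOSITION 3.3. Put $d=\dim(S)$. Let $f$ be the density of $P_SX$, and let $D=\{f>0\}$. The closed support of $P_SX$ is the compact set $P_SK$. By Lebesgue's density theorem, the density points of $D$ form a dense subset of $P_SK$.

The property that the segment between two points leaves $P_SK$ is preserved by small changes of those points. We can therefore choose density points $y_0,y_1$ of $D$ with this property. Take $x_i\in K$ with $P_Sx_i=y_i$, and apply Lemma A.3 with $L=L_0$. By (ii), $S$ is a DRS for $Y_{L_0}$.

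For small $r\in(0,\delta)$, each of $D-y_0$ and $D-y_1$ occupies more than half of the ball of radius $r$ about the origin of $S$. Hence
$$F=\{e\in S:\ |e|<r,\ y_0+e\in D,\ y_1+e\in D\}$$
has positive measure. By Fubini's theorem, the set $\{e\in F:L_0e=t\}$ has positive length for all $t$ in a set $F_0\subseteq\mathbb R^{d-1}$ of positive measure. (For $d=1$, use counting measure on $\mathbb R^0$.)

By (i), the two image measures in (iii) both have densities that are positive almost everywhere on $t_0+F_0$. They are not mutually singular, so $Y_{L_0}$ has no central subspace. ∎

### *Results on equivalence*

PROOF OF PROPOSITION 3.4. (a) The density of $X+\varepsilon U$ at $x$ is proportional to $\mu(B(x,\varepsilon))$. So $X+\varepsilon U$ is spread over $K+\varepsilon\mathbb B$, and its closed support is $K+\varepsilon\overline{\mathbb B}$. For $0<\varepsilon<\varepsilon_d$, Proposition 3.2(b) shows that it is not $d$-regular.

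For $\varepsilon>\varepsilon_d$, choose $\varepsilon'\in(0,\varepsilon)$ such that $K+\varepsilon'\overline{\mathbb B}$ has convex $d$-shadows. Since
$$K+\varepsilon\mathbb B=(K+\varepsilon'\overline{\mathbb B})+(\varepsilon-\varepsilon')\mathbb B,$$
each $d$-shadow of $K+\varepsilon\mathbb B$ is a sum of two convex sets. Proposition 3.1 gives $d$-regularity.

Thus regularity holds for all $\varepsilon>0$ exactly when $\varepsilon_d=0$. If $K$ has convex $d$-shadows, then $\varepsilon_d=0$. Conversely, if $\varepsilon_d=0$, each $d$-shadow $P_SK$ is the intersection of convex sets $P_S(K+\varepsilon\overline{\mathbb B})$ along a sequence $\varepsilon\downarrow0$, and so is convex.

(b) Let $J_0$ be the set of $a\in J$ for which $\overline{\Omega_a}$ has convex $d$-shadows. Let $N$ consist of the points of $J_0$ that are not limits of strictly increasing sequences in $J_0$. Each point of $N$ is the right endpoint of an open interval disjoint from $J_0$. These intervals are pairwise disjoint, so $N$ is countable.

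Let $a\in J\setminus N$, and suppose that a predictor spread over $\Omega_a$ is $d$-regular. By Proposition 3.2(b), $a\in J_0$. So there are $a_n\in J_0$ increasing strictly to $a$. Since $\overline{\Omega_{a_n}}\subseteq\{\psi\le a_n\}\subseteq\Omega_a$, the set $\Omega_a$ is the increasing union of the sets $\overline{\Omega_{a_n}}$. Its $d$-shadows are increasing unions of convex sets, and hence are convex. The reverse implication is Proposition 3.1. ∎
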